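\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CB}{CB\textsuperscript{2}O}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Global Convergence of Zero-Temperature \CB\\ with an Explicit, Fixed Number of Elites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
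\maketitle

\begin{abstract}
\noindent
Consensus-based bi-level optimization (\CB) minimizes a function $G$ over the minimizers of a function $L$. Out of $N$ particles in $\R^d$ it selects the $K$ best for $L$, the elites, and evaluates $G$ only there. Its mean-field theory describes infinitely many elites, whereas experiments favor $K=2$. We prove global convergence with $K$ fixed, for the time-discrete algorithm with hard selection, isotropic noise and zero temperature. We assume that $d\ge2$, that the sublevel sets of $L$ concentrate regularly on a compact set of dimension $n>0$, such as a nondegenerate manifold of minimizers, and that $G$ is continuous with no plateau on this set. Let the drift $\lambda$, the noise $\sigma$ and $K\ge2$ satisfy
\[
2\lambda>(d-2)\sigma^2\qquad\text{and}\qquad K>1+\frac{\lambda}{\sigma^2}-\frac n2 .
\]
Stop the algorithm when the spread of the swarm falls below a small enough tolerance. Then it terminates near a global minimizer of $G$ on that set, with probability tending to one as first $N\to\infty$ and then the time step tends to zero. The condition on $K$ does not involve $G$, the initialization or the accuracy. In codimension at most three, two elites suffice in an explicit range of noise levels. The proof replaces the mean-field limit by an extreme-value limit, in which long-lived leading particles prevent consensus at wrong points.
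\end{abstract}

\section{Introduction}

Simple bi-level optimization asks for a solution of
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}G(\theta),\qquad \Theta:=\argmin_{\theta\in\R^d}L(\theta),
\end{equation}
where neither objective need be convex. Garc\'ia Trillos, Li, Riedl and Zhu \cite{cb2o} introduced \CB{} for this task. At each step the method ranks $N$ particles by $L$ and retains the best $K=\lceil\beta N\rceil$, which we call the \emph{elites}. It averages them with weights $e^{-\alpha G}$. All particles then drift towards this consensus point, with noise proportional to their distance from it.

The convergence theorem \cite[Theorem~2.7]{cb2o} concerns a regularized mean-field equation. This corresponds to $N\to\infty$ at fixed $\beta$, hence to infinitely many elites. The parameters $\beta$ and $\alpha$ depend on the objectives, on the accuracy and on the initial mass near the solution. Moreover, Assumption~A5 there forces the solution to be an isolated point of $\Theta$, because it requires a fixed gap in $G$ outside arbitrarily small balls.

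The experiments in \cite[Sections~5.2.3 and~5.3.2]{cb2o} point to a different regime. In the constrained problems $\Theta$ is a curve. The precision stalls when $N$ grows at fixed $\beta$, but keeps improving when $N$ grows at fixed $K$. In the learning problem $\alpha$ is doubled after every epoch, and the best choice is $K=2$. It is not clear how such an algorithm can optimize globally. It compares two values of $G$ per step and keeps no record of its best point, and a Laplace principle says nothing about two samples.

We identify a mechanism that mean-field limits erase. At $\alpha=\infty$ the consensus point is a particle, the \emph{leader}, and the leader does not move. It loses its place only if another elite is better for $G$, or if $K$ particles are simultaneously better for $L$. A leader that is unusually close to $\Theta$ therefore lasts unusually long. As a result, a sublevel set of $G$ that supplies a small fraction $f$ of the new elites holds the lead for a fraction of the time that is at least of order $f^{1/K}$. This is enough to break up any consensus forming elsewhere.

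\subsection{Contributions}

First, we determine the limit of the algorithm as $N\to\infty$ with $K$ and the time step fixed (Theorem~\ref{thm:limit}). It is a Markov chain in which a density interacts with one leader through a Poisson process of challengers on $\Theta$.

Second, we prove global convergence under the two inequalities in the abstract (Theorem~\ref{thm:main}). This is the main result. The selection rule is not regularized, no growth or inverse continuity condition is placed on $G$, and the initial law need not charge a neighborhood of the solution. The hypotheses are invariant under continuous, strictly increasing reparametrizations of $\R$ applied to either objective. We do need a solution set of positive dimension and the order of limits stated above. We give no rate in $N$, and we do not prove that the condition on $K$ is necessary.

Third, we prove estimates for the trace of the particle density on lower-dimensional sets. They are uniform in the time step and hold for arbitrary bounded sequences of consensus points (Sections~\ref{sec:smoothing} and~\ref{sec:lower}).

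\subsection{Related Works}

\paragraph{Related works in consensus-based bi-level optimization.}
The closest work is \cite{cb2o}. Chao, Sun, Riedl, Khadiv and Etesami \cite{chao} prove convergence for a variant in which the hard quantile is replaced by a smooth selection function. We know of no earlier global convergence theorem with a fixed number of elites.

\paragraph{Related works in general and constrained consensus-based optimization.}
The underlying dynamics is due to \cite{pinnau}. Its global analysis \cite{carrillo,fkr} rests on a mean-field limit and the Laplace principle. Constraints have been treated by projection \cite{sphere} and by penalization \cite{borghi}. The best particle serves as consensus point in \cite{byeon}, and collapse is avoided by non-vanishing noise in \cite{fhkm}. With a single objective, the value at the best particle is monotone in time. In \CB{} neither objective is monotone along the leaders.

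\paragraph{Related works in evolutionary algorithms and probability.}
Rudolph \cite{rudolph} showed that the canonical genetic algorithm converges globally once the best point is retained, and does not otherwise. Here retention is temporary and arises from the dynamics. Several ideas in our proofs are borrowed. These are the power tails of random affine recursions \cite{kesten}, the dominance of rare long sojourns in trap models \cite{bouchaud}, inequalities of Lasota--Yorke type \cite{ly}, and norms dual to measures with a growth condition \cite{adams}. Conditioning on all but one Gaussian direction is a standard device from Malliavin calculus.

\subsection{Organization}

Section~\ref{sec:main} states the results. Sections~\ref{sec:prooflimit} and~\ref{sec:proofmain} prove them, and Section~\ref{sec:conclusions} concludes.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, $B_s(x)$ for closed balls, and $B_s=B_s(0)$. For a random vector and $r>0$ we set $\|X\|_r=(\E|X|^r)^{1/r}$. The time step is $h$. Positive constants $c,C$ may change from line to line. Throughout, $d\ge2$.

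\section{\CB{} with a Fixed Number of Elites and Main Theoretical Results}\label{sec:main}

\subsection{The Algorithm}

Fix $K\ge2$ and $\lambda,\sigma>0$. The initial particles $\theta_0^1,\dots,\theta_0^N$ are independent with density $\rho_0$. At step $k$, the elites are the $K$ particles with the smallest values of $L$. The leader is the elite with the smallest value of $G$, with ties broken by index. Its position is $m_k^N$, and
\begin{equation}\label{eq:alg}
\theta^i_{k+1}=\theta^i_k-\lambda h\,(\theta^i_k-m^N_k)+\sigma\sqrt h\,|\theta^i_k-m^N_k|\,\xi^i_k ,
\end{equation}
with independent standard Gaussian vectors $\xi_k^i$. Given an exponent $r\in(0,2]$ and a tolerance $v>0$, the algorithm returns $m^N_{T^N}$, where
\begin{equation}\label{eq:stop}
D_k^N:=\Big(\frac1N\sum_{i=1}^N|\theta^i_{k+1}-m_k^N|^r\Big)^{1/r},\qquad T^N:=\min\{k: D_k^N\le v\}.
\end{equation}
For $r=2$ this is \cite[Algorithm~1]{cb2o} with isotropic noise, $\alpha=\infty$ and $\varepsilon_{\mathrm{stop}}=v^2/d$.

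\begin{assumption}\label{asm}
The objectives and the initial density satisfy the following.
\begin{itemize}
\item[B1] $L$ is continuous and coercive, and its level sets are Lebesgue null. Let $w_a$ be the uniform probability measure on the sublevel set of $L$ of volume $a$. Then $w_a$ converges weakly to a measure $w$ as $a\downarrow0$. There are $n\in(0,d)$ and $C$ such that $w_a(B_s(x))\le Cs^n$ for all $x$, all $s>0$ and all small $a$.
\item[B2] $G$ is continuous and $w(\{G=g\})=0$ for every $g\in\R$.
\item[B3] $\rho_0(x)\le C(1+|x|)^{-d-3}$.
\end{itemize}
\end{assumption}

The measure $w$ is carried by $\Theta$, and the target of the algorithm is
\[
\Theta_*:=\argmin_{\theta\in\supp w}G(\theta).
\]
If $\supp w$ contains a solution of \eqref{eq:problem}, then every point of $\Theta_*$ solves \eqref{eq:problem}.

\emph{Lower-level objective.} Call $L$ \emph{nondegenerate} if it is $C^2$ and coercive with null level sets, $\Theta$ is a compact $C^2$ manifold of dimension $n\ge1$ without boundary, and the Hessian $\nabla_\perp^2L$ on the normal spaces is positive definite. A low sublevel set is then a tube around $\Theta$ whose sections are asymptotically ellipsoids. So $w$ has density proportional to $(\det\nabla_\perp^2L)^{-1/2}$ with respect to surface measure, and $\supp w=\Theta$. A tube of width $\delta$ meets a ball of radius $s$ in volume at most $Cs^n\delta^{d-n}$, so B1 holds.

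\emph{Upper-level objective.} B2 only excludes plateaus. There may be many local or global minimizers, with arbitrarily narrow basins.

\subsection{The Large-Swarm Limit}\label{sec:limit}

The \emph{level} of a particle at $\theta$ is $N\,\mathrm{Vol}\{L\le L(\theta)\}$. Levels rank the particles in the same way as $L$. Let $u_k^N$ be the level of the leader. Let $\varphi(\cdot\,;x,m)$ be the Gaussian density with mean $x-\lambda h(x-m)$ and covariance $\sigma^2h|x-m|^2\Id$, and put $\varphi(\cdot\,;m,m)=0$.

\begin{definition}[Leader chain]\label{def:chain}
Start from $\rho_0$ and a random pair $(u_0,m_0)\in[0,\infty]\times\R^d$. For $k\ge1$ set
\begin{equation}\label{eq:cloud}
\rho_k(y):=\int\varphi(y;x,m_{k-1})\,\rho_{k-1}(x)\,dx .
\end{equation}
Given the past, let $\Pi_k$ be a Poisson process of levels and positions on $(0,\infty)\times\Theta$ with intensity $du\otimes\rho_k(y)w(dy)$. Among the $K$ points of lowest level in $\Pi_k\cup\{(u_{k-1},m_{k-1})\}$, let $(u_k,m_k)$ be the one whose position minimizes $G$. For $k\ge0$ set $D_k:=(\int|y-m_k|^r\rho_{k+1}(y)\,dy)^{1/r}$.
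\end{definition}

\begin{theorem}[Extreme-value limit]\label{thm:limit}
Let Assumption~\ref{asm} hold, and fix $K\ge2$ and $h\in(0,1/\lambda)$. There is a compact set $\mathcal K\supset\Theta$, depending only on $L$ and $\rho_0$, with the following property. Every sequence $N\to\infty$ has a subsequence along which $(u_k^N,m_k^N,D_k^N)_{k\ge0}$ converges in finite-dimensional distributions to a leader chain with $m_0\in\mathcal K$ and $m_k\in\supp w$ for $k\ge1$.
\end{theorem}

The subsequence is needed only for the initial pair $(u_0,m_0)$.

\subsection{Global Convergence}\label{sec:convergence}

\begin{theorem}[Global convergence with a fixed number of elites]\label{thm:main}
Let Assumption~\ref{asm} hold. Suppose that $K\ge2$ and
\begin{equation}\label{eq:condition}
p:=2+\frac{2\lambda}{\sigma^2}-d>0,\qquad K>1+\frac{\lambda}{\sigma^2}-\frac n2 .
\end{equation}
Choose $r\in(0,2]$ with $r<p$. There is $b<\infty$, depending only on $K$, $n$ and $\lambda/\sigma^2$, with the following property. For every $\varepsilon>0$ there is $v_0>0$ such that, for every tolerance $v\in(0,v_0]$,
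\begin{equation}\label{eq:main}
\lim_{h\to0}\ \liminf_{N\to\infty}\ \PP\Big(T^N\le h^{-b}\ \text{ and }\ \dist\big(m^N_{T^N},\Theta_*\big)<\varepsilon\Big)=1 .
\end{equation}
\end{theorem}

\begin{corollary}[Two elites]\label{cor:two}
Let $L$ be nondegenerate, let B2 and B3 hold, and let $r$ be as above. If
\[
(d-2)\sigma^2<2\lambda<(n+2)\sigma^2,
\]
then \eqref{eq:main} holds with $K=2$, and $\Theta_*$ is the set of all solutions of \eqref{eq:problem}.
\end{corollary}

We add three comments. First, the range in Corollary~\ref{cor:two} is nonempty whenever $d-n\le3$. Two elites is the least possible number, since with one elite the algorithm ignores $G$. The corollary covers the zero-temperature version of the Ackley problem on the circle in \cite[Section~5.2]{cb2o}, with the values $\lambda=\sigma=1$ used there and any $r<2$.

Second, the quadratic stopping rule $r=2$ is allowed exactly under the condition $2\lambda>d\sigma^2$ of \cite{cb2o}. If $2\lambda$ is slightly above $d\sigma^2$, then $K=\lfloor(d-n)/2\rfloor+2$ elites suffice. For hypersurfaces this is $K=2$ in every dimension.

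Third, on the event in \eqref{eq:main} the algorithm evaluates $G$ at most $K(h^{-b}+1)$ times, however large $N$ is.

\begin{remark}[Choice of the hyperparameter $\alpha$]
Suppose also that the level sets of $G$ are Lebesgue null, so that ties have probability zero. For fixed $N$ and finitely many steps, the iterates with weights $e^{-\alpha G}$ then converge almost surely to \eqref{eq:alg} as $\alpha\to\infty$. The proof of \eqref{eq:main} bounds the probability of an open set of trajectories. Hence \eqref{eq:main} also holds for the weighted algorithm, with $\liminf_{\alpha\to\infty}$ inserted as the innermost limit.
\end{remark}

\section{Proof Details for Section~\ref{sec:limit}}\label{sec:prooflimit}

\subsection{A Trace Norm}

Fix $n_0\in(0,n)$ and put $\gamma:=d-n_0$. Define
\[
\|f\|_*:=\sup\Big\{\int|f|\,d\pi:\ \pi\text{ absolutely continuous},\ \pi(B_s(x))\le s^{n_0}\text{ for all }x,s\Big\}.
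\]

\begin{lemma}\label{lem:norm}
The following hold.
\begin{itemize}
\item[(i)] $\int|y-x|^{-\gamma}|f(y)|\,dy\le C\|f\|_*$. In particular $\int_{B_s(x)}|f|\le Cs^\gamma\|f\|_*$.
\item[(ii)] $\|\one_{B_s(x)}\|_*\le s^{n_0}$, and a Gaussian density with covariance $s^2\Id$ has norm at most $Cs^{-\gamma}$.
\item[(iii)] Pushing a density forward by an affine map with invertible linear part $\Phi$ multiplies its norm by at most $\|\Phi\|^{n_0}/|\det\Phi|$.
\item[(iv)] Let $\pi$ be $w$, or $w_a$ with $a$ small. Let $f$ be continuous outside a finite set, let $O$ be open and let $E\subset O$ be Borel. Then $\int_E|f|\,d\pi\le C\pi(E)^{1-n_0/n}\|f\one_O\|_*$.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $|y-x|^{-\gamma}dy$ gives mass at most $Cs^{n_0}$ to every ball of radius $s$, which proves (i). Item (ii) follows from the definition and a sum over concentric balls. For (iii), note that the image of a ball of radius $s$ lies in a ball of radius $\|\Phi\|s$. For (iv), the restriction of $\pi$ to $E$ gives a ball of radius $s$ mass at most
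\[
\min\{\pi(E),Cs^n\}\le C\pi(E)^{1-n_0/n}s^{n_0}.
\]
So do its mollifications. Since $\pi$ has no atoms, Fatou's lemma gives the claim.
\end{proof}

By (ii), for every finite measure $\mu$,
\begin{equation}\label{eq:onestep}
\Big\|\int\varphi(\cdot\,;x,m)\,\mu(dx)\Big\|_*\le Ch^{-\gamma/2}\int_{x\ne m}|x-m|^{-\gamma}\mu(dx).
\end{equation}
For each $s>0$, the function $\varphi(y;x,m)$ is bounded and jointly continuous on $\{|y-m|\ge s\}$. Hence for $k\ge1$ the density $\rho_k$ is positive, and continuous outside $m_{k-1}$. Put
\[
Q_k:=\|\rho_k\|_*,\qquad Z_k:=\int\rho_k\,dw .
\]
By B3, \eqref{eq:onestep} and Lemma~\ref{lem:norm}, every $Q_k$ is finite and $0<Z_k\le CQ_k$ for $k\ge1$. So the leader chain is well defined. The levels in $\Pi_k$ form a Poisson process of rate $Z_k$. The positions are independent of the levels and of each other, with law $\rho_kw/Z_k$.

\subsection{Proof of Theorem~\ref{thm:limit}}

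We use the theorem of Grigelionis \cite[Chapter~16]{kallenberg} in the following form. Consider a triangular array of independent random points. Suppose that the probability that any single one falls in a given compact set tends to zero uniformly, and that the sums of their laws converge vaguely. Then the point processes converge to the Poisson process with the limiting intensity.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Let $\mathcal K$ be a sublevel set of $L$ of positive $\rho_0$-mass. It contains all initial elites with probability tending to one. So $(u_0^N,m_0^N)$ converges in law along a subsequence, with limit in $[0,\infty]\times\mathcal K$. The expected number of initial particles of level at most $U$ in a closed set $F$ is at most $\|\rho_0\|_\infty U\,w_{U/N}(F)$. Hence $m_0\in\supp w$ on $\{u_0<\infty\}$, and so $m_k\in\supp w$ for all $k\ge1$.

Let $\mu_k^N$ be the empirical measure at step $k$. Let $H_k^N:=N^{-1}\sum_i|\theta^i_k-m_k^N|^{-\gamma}$, where the sum omits the leader. We show by induction that $(u_j^N,m_j^N,\mu_j^N)_{j\le k}$ converges in law to $(u_j,m_j,\rho_j)_{j\le k}$ and that $H_k^N$ is tight.

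Call a particle \emph{free} at step $k$ if it was not the leader at step $k-1$. At step $0$ all particles are free. Given the past, the free particles are independent and their densities sum to $N\hat\rho_k$, where
\[
\hat\rho_0=\rho_0,\qquad \hat\rho_k=\int\varphi(\cdot\,;x,m^N_{k-1})\,\mu^N_{k-1}(dx).
\]

\textbf{Step 1: Convergence.}
For $k=0$ this is the law of large numbers. Let $k\ge1$. Passing to a further subsequence and a Skorokhod representation, we may assume that the convergence up to step $k-1$ is almost sure and that $H^N_{k-1}$ stays bounded. By \eqref{eq:onestep}, $\|\hat\rho_k\|_*$ stays bounded too.

The conditional mean measure of the free particles of level at most $U$ is $U\hat\rho_kw_{U/N}$. By Lemma~\ref{lem:norm}(iv), its mass in $B_s(m^N_{k-1})$ is at most
\begin{equation}\label{eq:nearleader}
CUs^{n-n_0}\|\hat\rho_k\|_* .
\end{equation}
Outside this ball, each particle contributes at most $C(s,h)U/N$, and $\hat\rho_k\to\rho_k$ locally uniformly. Letting $N\to\infty$ and then $s\to0$ verifies the hypotheses of Grigelionis' theorem. So the levels and positions of the free particles converge conditionally to $\Pi_k$.

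The previous leader keeps its position and its level. In the limit all levels are almost surely distinct, and by B2 so are all values of $G$. The selection rule is therefore almost surely continuous, and $(u_k^N,m_k^N)$ converges. The conditional law of large numbers gives $\mu_k^N\to\rho_k$.

\textbf{Step 2: Tightness of $H_k^N$.}
Let $k\ge1$ and let $U$ be large. With probability close to one, the leader is either the previous leader or a free particle of level at most $U$. Sum the quantity
\[
N^{-1}\sum_{i\ne j,\ i\text{ free}}|\theta_k^i-\theta_k^j|^{-\gamma}
\]
over all such candidates $j$. By conditional independence and Lemma~\ref{lem:norm}, the conditional expectation of the sum is at most $C(1+U\|\hat\rho_k\|_*)\|\hat\rho_k\|_*$. If the previous leader is replaced, it adds the term $N^{-1}|m_k^N-m_{k-1}^N|^{-\gamma}$, which tends to zero in probability by \eqref{eq:nearleader}. For $k=0$, take as candidates the particles in the sublevel set of $L$ of $\rho_0$-mass $U/N$. This completes the induction.

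Finally, B3 and \eqref{eq:alg} show inductively that the moments of order $5/2$ of $\mu_k^N$ are tight. Hence $D_k^N$ converges jointly with the other quantities.
\end{proof}

\section{Proof Details for Section~\ref{sec:convergence}}\label{sec:proofmain}

By \eqref{eq:condition} we can choose $n_0$ so close to $n$ that
\begin{equation}\label{eq:gap}
p+\gamma<2K .
\end{equation}
Fix $\varepsilon>0$. From now on $c$ and $C$ may depend on the data and on $\varepsilon$, but not on $v$, $h$ or the sequence of leaders. Other dependence is shown in parentheses. All statements are for sufficiently small $h$, where the threshold may depend on every other fixed parameter but not on the leaders. Prescribed durations are rounded to multiples of $h$.

\subsection{Proof Sketch}

The following heuristic explains \eqref{eq:gap}. Suppose the swarm has width $s$ and sits at a wrong point of $\Theta$. Then $Z_k\lesssim s^{-\gamma}$. The multiplicative noise sends a mass of order $s^p$ to distance one, so a fraction $f\gtrsim s^{p+\gamma}$ of the challengers appears near $\Theta_*$. These hold the lead for a fraction $\gtrsim f^{1/K}$ of the time, during which the swarm receives noise of order one. Hence $s^2\gtrsim s^{(p+\gamma)/K}$. Under \eqref{eq:gap} this fails for small $s$.

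Sections~\ref{sec:smoothing}--\ref{sec:apriori} prove the required bounds on $\rho_k$. They concern an \emph{arbitrary deterministic} sequence $m_k\in\mathcal K$ in \eqref{eq:cloud}, so they apply to every realization of the leader chain. Section~\ref{sec:leaders} studies the random leaders, and Section~\ref{sec:final} combines the two parts.

\subsection{Smoothing Estimates for the Density}\label{sec:smoothing}

Let $\Xi_k$ be independent $d\times d$ matrices with independent standard Gaussian entries, and let $X_0\sim\rho_0$. Since $\Xi_kx$ is Gaussian with covariance $|x|^2\Id$, the affine recursion
\begin{equation}\label{eq:affine}
X_{k+1}=m_k+A_k(X_k-m_k),\qquad A_k:=(1-\lambda h)\Id+\sigma\sqrt h\,\Xi_k ,
\end{equation}
has marginals $\rho_k$.

A \emph{block} is a set of steps $I=\{k,\dots,k'-1\}$. Its duration is $|I|=(k'-k)h$, and we write $I^-=k$ and $I^+=k'$. Let $P_I$ be the transition operator over $I$, and let $\bar m_I$ be the mean of $m_i$ over $i\in I$. Set
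\[
W(I):=h\sum_{i\in I}|m_i-\bar m_I|^2,\qquad
\ell_I(x)^2:=h\sum_{i\in I}|x-m_i|^2=|I|\,|x-\bar m_I|^2+W(I).
\]
Norms of transition operators refer to $\|\cdot\|_*$.

\begin{lemma}[Growth and smoothing]\label{lem:smooth}
For every block, $\|P_I\|\le Ce^{C|I|}$. Moreover, there are $R_*\ge1$ and $c_0\in(0,1)$ such that the following holds whenever $R\ge R_*$ and $|I|\le c_0R^{-2}$. The kernel $P_I$ is a sum $P_I'+P_I''$ of nonnegative kernels. For $\ell=\ell_I(x)>0$, the first has a density $g$ with
\begin{equation}\label{eq:kernel}
\frac{c(R)}{\ell^{d}}\one_{\{|y-x|\le\ell\}}\le g(x,y)\le \frac{C}{\ell^{d}}\one_{\{|y-x|\le CR\ell\}},\qquad |\nabla_yg(x,y)|\le \frac{C(R)}{\ell^{d+1}}.
\end{equation}
The second satisfies $\|P_I''\|\le C(j)R^{-j}+Ch$ for every $j\ge1$. In particular,
\begin{equation}\label{eq:LY}
Q_{I^+}\le\big(C(j)R^{-j}+Ch\big)Q_{I^-}+CR^d\,W(I)^{-\gamma/2}.
\end{equation}
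\end{lemma}

\begin{proof}
It suffices to treat $t:=|I|\le1$. Relabel the steps as $1,\dots,J$, so that $X_0=x$ and $X_i=m_i+A_i(X_{i-1}-m_i)$. Put $\Phi_{i,j}=A_j\cdots A_{i+1}$.

\textbf{Step 1: Growth.}
Call step $i$ \emph{tame} if the Frobenius norm satisfies $|\Xi_i|_F\le h^{-1/4}$. The indicator of the opposite event is at most $\exp((|\Xi_i|_F^2-h^{-1/2})/4)$. So the non-tame part of a one-step kernel is at most $C\exp(-h^{-1/2}/4)$ times the Gaussian kernel with doubled variance. By Lemma~\ref{lem:norm}(i) and (ii), its norm is at most $h^2$.

Taylor expansion and the symmetry of the truncation give $\E[|\det A_i|^{-4};\text{ tame}]\le1+Ch$. Also $\E|A_ix|^j\le(1+C(j)h)|x|^j$ for even $j$. Therefore
\begin{equation}\label{eq:jacobian}
\E\big[\|\Phi_{0,J}\|^{2n_0}|\det\Phi_{0,J}|^{-2};\text{ all steps tame}\big]\le C .
\end{equation}
By Lemma~\ref{lem:norm}(iii), every product of consecutive tame parts has norm at most $C$. Expand $P_I$ into tame and non-tame factors. The terms with at least one non-tame factor have total norm at most
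\begin{equation}\label{eq:nontame}
\sum_{j\ge1}\binom JjC^{j+1}h^{2j}\le Ch .
\end{equation}
This proves the first claim.

\textbf{Step 2: An event that does not depend on $x$.}
For $\ell=\ell_I(x)>0$ put $e_i=\sqrt h\,(x-m_i)/\ell$. Then $\sum_i|e_i|^2=1$ and $\sqrt h\sum_i|e_i|\le\sqrt t$. The vector $\zeta=\zeta(x):=\sum_i\Xi_ie_i$ is standard Gaussian and independent of the matrices $\tilde\Xi_i:=\Xi_i-\zeta e_i^\top$. Define
\[
\Lambda:=\frac{\max_i\|\Phi_{0,i}-\Id\|}{\sqrt t}+\sup_{x:\,\ell_I(x)>0}\Big(|\zeta(x)|+\frac{\max_i|X_i(x)-x|}{\ell_I(x)}\Big).
\]
For fixed $x$, the Burkholder--Davis--Gundy and Gronwall inequalities bound each moment of each term by a constant. To handle the supremum, write
\begin{align*}
X_i(x)-x&=X_i(\bar m_I)-\bar m_I+(\Phi_{0,i}-\Id)(x-\bar m_I),\\
\ell\,\zeta(x)&=\sqrt h\sum_i\Xi_i(\bar m_I-m_i)+\Big(\sqrt h\sum_i\Xi_i\Big)(x-\bar m_I),
\end{align*}
and use $\ell\ge\ell_I(\bar m_I)$ and $\ell\ge\sqrt t\,|x-\bar m_I|$. If $\ell_I(\bar m_I)=0$, the terms that do not involve $x$ vanish. Thus $\E\Lambda^j\le C(j)$ for all $j$. Choose $R_*$ with $\PP(\Lambda\le R_*)\ge1/2$.

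\textbf{Step 3: Dependence on $\zeta$.}
Fix $x$ and put $R_1=(1+4/\sigma)R$. For $z\in\mathbb C^d$ with $|z|\le3R_1$, define $X_i(z)$ and $\Phi_{i,j}(z)$ by using $\tilde\Xi_i+ze_i^\top$ in place of $\Xi_i$. The polynomial map $F(z):=X_J(z)$ depends only on $\tilde\Xi$, and $X_J=F(\zeta)$.

Suppose $\Lambda\le R$, and recall that $R\sqrt t\le\sqrt{c_0}$ is small. Then $\Phi_{i,j}=\Phi_{0,j}\Phi_{0,i}^{-1}$ is within $CR\sqrt t$ of $\Id$. Replacing $\zeta$ by $z$ changes the $A_i$ by matrices whose norms sum to at most $CR\sqrt t$. Expanding the products gives $\|\Phi_{i,j}(z)-\Id\|\le CR\sqrt t$. Next,
\[
X_j(z)-X_j=\sigma\sum_{i\le j}\sqrt h\,e_i^\top(X_{i-1}-m_i)\,\Phi_{i,j}(z)(z-\zeta),
\]
and $\sum_i\sqrt h\,|e_i^\top(X_{i-1}-m_i)|\le\ell+\sqrt t\,R\ell\le2\ell$. So $|X_j(z)-x|\le CR\ell$. Finally,
\[
DF(z)=\sigma\sum_i\Big(\ell|e_i|^2+\sqrt h\,e_i^\top(X_{i-1}(z)-x)\Big)\Phi_{i,J}(z),
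\]
which is within $CR\sqrt t\,\ell$ of $\sigma\ell\,\Id$. For $c_0$ small we obtain, for all $|z|\le3R_1$,
\begin{equation}\label{eq:good}
|F(z)-x|\le CR\ell,\qquad\|DF(z)-\sigma\ell\,\Id\|\le\tfrac12\sigma\ell,\qquad F(B_{R_1})\supset B_\ell(x).
\end{equation}
The inclusion holds because $F(B_{4R/\sigma}(\zeta))\supset B_{2R\ell}(F(\zeta))$ and $|F(\zeta)-x|\le R\ell$.

\textbf{Step 4: The decomposition.}
Let $\mathcal G$ be the event \eqref{eq:good}. It is independent of $\zeta$ and contains $\{\Lambda\le R\}$. Let $\chi$ be a smooth cutoff with $\one_{B_{R_1}}\le\chi\le\one_{B_{2R_1}}$. Define $P_I'(x,\cdot)$ as the law of $X_J$ weighted by $\one_{\mathcal G}\chi(\zeta)$.

On $\mathcal G$ the map $F$ is injective on $B_{3R_1}$, and Cauchy's estimates bound its second derivatives on $B_{2R_1}$ by $C\ell$. Conditioning on $\tilde\Xi$ and changing variables gives \eqref{eq:kernel}.

The remainder $P_I''(x,\cdot)$ is dominated by the law of $X_J$ on $\{\Lambda>R\}$, an event that does not depend on $x$. By Lemma~\ref{lem:norm}(iii), \eqref{eq:jacobian} and \eqref{eq:nontame}, its norm is at most $C\,\PP(\Lambda>R)^{1/2}+Ch$. Inequality \eqref{eq:LY} follows from Lemma~\ref{lem:norm}(ii) and $\ell^2\ge W(I)$.
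\end{proof}

\begin{lemma}[Slow variation of the trace]\label{lem:slow}
Fix $\bar Q,M,\eta>0$. Suppose that $kh\ge2$ and $Q_j\le\bar Q$ for all $j\le k$. Then $\int|\rho_{k+i}-\rho_k|\,dw\le\eta$ for $0\le i\le M$.
\end{lemma}

\begin{proof}
Take $R$ large and a block $I$ with $I^+=k$ and $c_0R^{-2}/2\le|I|\le c_0R^{-2}$. Lemma~\ref{lem:smooth} splits $\rho_k=\rho'+\rho''$ with $\|\rho''\|_*\le C(R^{-1}+h)\bar Q$. Fix $s>0$. If $|y-\bar m_I|>s$ and $g(x,y)\ne0$, then $s<(CR+|I|^{-1/2})\ell_I(x)$. By \eqref{eq:kernel}, $\rho'$ and $\nabla\rho'$ are therefore bounded by $C(R,s)$ outside $B_s(\bar m_I)$.

Let $O$ be a fixed open ball containing $\mathcal K$, with $B_{2s}(\bar m_I)$ removed. A composition of at most $M$ tame steps is an affine map that tends to the identity as $h\to0$. So the tame part of the next $i$ steps changes $\rho'$ by $o(1)$, uniformly on $O$. With \eqref{eq:nontame} this yields
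\[
\|(\rho_{k+i}-\rho_k)\one_O\|_*\le C\bar Q/R+o(1).
\]
Apply Lemma~\ref{lem:norm}(iv) on $O$ and on $B_{2s}(\bar m_I)$. The integral in the statement is then at most $C\bar Q(R^{-1}+s^{n-n_0})+o(1)$. Choose $R$ and $s$ first, and then $h$.
\end{proof}

\subsection{Lower Bounds for the Density}\label{sec:lower}

\begin{lemma}[Moments]\label{lem:moments}
We have $\sup_k\|X_k\|_r\le C$. For every block $I$ and every $x$ in the convex hull of $\mathcal K$,
\begin{equation}\label{eq:relax}
\|X_{I^+}-x\|_r\le Ce^{-c|I|}+Ce^{C|I|}\ell_I(x).
\end{equation}
\end{lemma}

\begin{proof}
Taylor expansion gives $\E|A_ky|^r=\big(1+\frac12\sigma^2r(r-p)h+o(h)\big)|y|^r\le e^{-ch}|y|^r$. Write
\[
X_{I^+}-x=\Phi\,(X_{I^-}-x)+(X^x_{I^+}-x),
\]
where $\Phi$ is the product of the $A_i$ over $I$ and $X^x$ starts from $x$ at step $I^-$. Gronwall's inequality gives $\|X^x_{I^+}-x\|_2\le Ce^{C|I|}\ell_I(x)$. Iterating over blocks of unit duration proves the uniform bound, by Minkowski's inequality if $r\ge1$ and by subadditivity of $|\cdot|^r$ if $r<1$. The same decomposition then gives \eqref{eq:relax}.
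\end{proof}

Fix $R_0$ with $\mathcal K\subset B_{R_0}$ and $\PP(X_k\in B_{R_0})\ge3/4$ for all $k$. Let $\Omega:=\{2R_0\le|x|\le8R_0\}$. Put $\delta_*:=\min\{c_0R_*^{-2},1/100\}$, and call a block \emph{standard} if its duration lies in $[\delta_*/2,\delta_*]$. Every block of duration at least one can be cut into standard blocks.

On a standard block, $\ell_I$ is $1/10$-Lipschitz. So \eqref{eq:kernel} gives
\begin{equation}\label{eq:average}
\rho_{I^+}(y)\ge c\,\ell_I(y)^{-d}\int_{B_{\ell_I(y)/2}(y)}\rho_{I^-}.
\end{equation}
Also $\ell_I\le R_0$ on $B_{8R_0}$, and $\ell_I\ge2c_1$ on $\Omega$ for some $c_1>0$. Bounds on densities hold almost everywhere. On open sets they then hold $w$-almost everywhere as well, since $\rho_k$ is continuous outside one point.

\begin{lemma}[Mass in the tails]\label{lem:tail}
Let $q\ge2$ range over a bounded set. If $Q_k\le q$, there is $k'\ge k$ with $(k'-k)h\le C\log q$ such that $\rho_{k'}\ge c\,q^{-p/\gamma}/\log q$ on $\Omega$.
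\end{lemma}

\begin{proof}
By rounding up, we may assume that $q$ is a fixed power of two. Draw $X_k$ and $X_k'$ independently from $\rho_k$. By Lemma~\ref{lem:norm}(i), with probability at least $1/4$ both lie in $B_{R_0}$ and $|X_k-X_k'|\ge s:=cq^{-1/\gamma}$. Evolve them by \eqref{eq:affine} with the \emph{same} matrices. Their difference is multiplied by $A_i$ at each step, whatever the leaders are.

As $h\to0$, the increments of the logarithm of its length converge to those of a Brownian motion with variance $\sigma^2$ and drift $-p\sigma^2/2$. Let $x=\log(9R_0/s)$ and $\tau=2x/(p\sigma^2)\le C\log q$. By the first-passage formula, this Brownian motion exceeds $x$ before time $\tau$ with probability at least $e^{-px}/2$. On this event one of the two particles leaves $B_{4R_0}$. By symmetry, $X$ starts in $B_{R_0}$ and leaves $B_{4R_0}$ within time $\tau$ with probability at least $cq^{-p/\gamma}$.

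The probability of overshooting $B_{5R_0}$ at this first exit is at most $C\tau h^{-1}e^{-c/h}$, which is negligible. From $B_{5R_0}\setminus B_{4R_0}$, Doob's inequality keeps $X$ in $\Omega$ for a fixed positive time with probability at least $1/2$. By the pigeonhole principle, there is a deterministic step within time $\tau+1$ at which $\Omega$ has mass at least $a:=cq^{-p/\gamma}/\log q$.

Some set $\Omega\cap B_{c_1/4}(z)$ with $z\in\Omega$ then has mass at least $ca$. By \eqref{eq:average}, one standard block later the density is at least $ca$ on $\Omega\cap B_{c_1/4}(z')$ for every $z'\in\Omega$ with $|z'-z|\le c_1/2$. Since $\Omega$ is connected, a bounded number of repetitions covers it.
\end{proof}

\begin{lemma}[Filling a hole]\label{lem:hole}
Let $I$ be a standard block and let $H\subset B_{2R_0}$ be closed and convex, possibly empty. Suppose that $\rho_{I^-}\ge a$ on $B_{8R_0}\setminus H$. Then $\rho_{I^+}\ge ca$ on $B_{8R_0}\setminus H'$, for a closed convex set $H'\subset H$ with $\diam H'\le(1-c)\diam H$. If $W(I)^{1/2}>4\diam H$, one may take $H'=\emptyset$.
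\end{lemma}

\begin{proof}
Let $\kappa=\frac14\sqrt{\delta_*/2}$ and $H'=\{y\in H:\ y+\kappa(y-\bar m_I)\in H\}$. This set is closed and convex, and its diameter is at most $\diam H/(1+\kappa)$. Every $y\notin H'$ lies within $\ell_I(y)/4$ of a point $y'\notin H$. If $W(I)^{1/2}>4\diam H$, this is true of every $y$. By convexity, at least half of the ball of radius $\ell_I(y)/4$ around $y'$ misses $H$. If $|y|\le4R_0$, this ball lies in $B_{8R_0}$. If $4R_0<|y|\le8R_0$, the ball in \eqref{eq:average} misses $H$, and a fixed fraction of it lies in $B_{8R_0}$. In both cases \eqref{eq:average} gives the claim.
\end{proof}

\subsection{Bounds before the Stopping Time}\label{sec:apriori}

Let $T:=\min\{k: D_k<v\}\in\mathbb N\cup\{\infty\}$. Suppose a block $I$ is cut into $\nu\ge2$ consecutive blocks $I_j$ with durations in $[\delta/2,\delta]$. Adjacent means differ by at most $C(W(I_j\cup I_{j+1})/\delta)^{1/2}$, so
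\begin{equation}\label{eq:subdivide}
W(I)\le C\nu^3\max_jW(I_j\cup I_{j+1}).
\end{equation}

\begin{proposition}\label{prop:apriori}
There are constants $C_1,C_2$ such that the following hold for all small $v$, with $t_1:=C_1\log(1/v)$.
\begin{itemize}
\item[(i)] Every block $I\subset[0,T)$ of duration $t_1$ has $W(I)\ge v^C$.
\item[(ii)] $Q_k\le v^{-C_2}$ whenever $kh\le Th+2t_1$.
\item[(iii)] $\rho_k\ge v^C$ on $B_{2R_0}$ whenever $C\log(1/v)\le kh\le Th+2t_1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose $W(I)<v^C$. Choose $C_1$ large, and then $C$. By \eqref{eq:relax}, $\|X_{k+1}-\bar m_I\|_r\le v^2$ for every $k$ in the last time unit of $I$. For one of these $k$ we also have $|m_k-\bar m_I|\le2W(I)^{1/2}\le v^2$. Then $D_k<v$, contrary to $k<T$.

(ii) Let $I$ be as in (i), and take $R=1/v$. By \eqref{eq:subdivide}, $I$ contains a block $I'$ with $|I'|\le c_0R^{-2}$ and $W(I')\ge v^C$. Before and after $I'$, the norm grows by at most the factor $Ce^{Ct_1}\le v^{-C}$. Applying \eqref{eq:LY} on $I'$ with $j$ large gives
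\[
Q_{I^+}\le\tfrac12Q_{I^-}+v^{-C}.
\]
Iterate over consecutive blocks, and use the growth bound for the remaining time, which is at most $3t_1$.

(iii) Start at time $kh-C\log(1/v)$ with $C$ large, so that the following three stages end before time $kh-2t_1-1$, and hence before $T$. First, (ii) and Lemma~\ref{lem:tail} give a step at which the density is at least a power of $v$ on $\Omega$. Second, $O(\log(1/v))$ applications of Lemma~\ref{lem:hole} shrink the hole $B_{2R_0}$ to a diameter below any prescribed power of $v$. Third, after one further time unit, (i) and \eqref{eq:subdivide} provide within time $t_1$ a standard block on which $W$ is at least a fixed power of $v$. This block removes the hole. Continue with Lemma~\ref{lem:hole} up to step $k$. In total we used $O(\log(1/v))$ standard blocks, so we lost only a power of $v$.
\end{proof}

\subsection{Long-Lived Leaders}\label{sec:leaders}

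We return to the random leader chain of Theorem~\ref{thm:limit}. Let $\mathcal F_k$ be generated by $(u_0,m_0)$ and $\Pi_1,\dots,\Pi_k$. Then $\rho_k$ and the event $\{k\le T\}$ are $\mathcal F_{k-1}$-measurable. All estimates below are uniform in the law of $(u_0,m_0)$. Since $K\ge2$, \emph{the lowest point of $\Pi_k$ is always an elite}.

\begin{proposition}[Termination]\label{prop:termination}
Let $b:=2+K/2+n/(n-n_0)$. For every small $v$, $\PP(T\le h^{-b})\to1$ as $h\to0$.
\end{proposition}

\begin{proof}
By B2 there is a sublevel set $E_h$ of $G$ with $w(E_h)=h^{n/(n-n_0)}$. Condition on $\mathcal F_{k-1}$, where $k\le T$ and $kh\ge C\log(1/v)$. For all steps $j$ in the next $t_1$ time units, Proposition~\ref{prop:apriori} and Lemma~\ref{lem:norm}(iv) give
\[
c(v)\le Z_j\le C(v),\qquad c(v)\,w(E_h)\le\int_{E_h}\rho_j\,dw\le C(v)\,h .
\]
With probability at least $c(v)h^{K/2}w(E_h)$, the $K$ lowest points of $\Pi_k$ have level at most $\sqrt h$ and the lowest one lies in $E_h$. Then $u_k\le\sqrt h$ and $m_k\in E_h$.

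At a later step $j$, this leader can be replaced only if $\Pi_j$ has two points of level at most $\sqrt h$, or if one of its $K$ lowest points lies in $E_h$. This has conditional probability at most $C(v)h$. So the leader survives for time $t_1$ with probability at least $c(v)$. On that block $W=0$, and Proposition~\ref{prop:apriori}(i) shows that $T$ occurs within it.

Each such attempt succeeds with conditional probability at least $c(v)h^{b-2}$. There is room for $c(v)h^{1-b}$ attempts before step $h^{-b}$, which proves the claim.
\end{proof}

Choose $g_0>\min_{\supp w}G$ so small that
\[
E:=\{x\in\supp w:\ G(x)\le g_0\}
\]
lies within distance $\varepsilon/2$ of $\Theta_*$. Then $w(E)>0$. Put
\[
Y_k:=\int_E\rho_k\,dw,\qquad f_k:=Y_k/Z_k,\qquad C_3:=1+C_2p/\gamma .
\]
Call step $k$ \emph{regular} if $kh\ge2$, $k\le T+1$ and $Y_k\ge v^{C_3}$. This is an $\mathcal F_{k-1}$-measurable condition.

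\begin{proposition}[Amplification of rare challengers]\label{prop:occupation}
Fix a small $v$ and $\delta\in(0,1]$. With probability tending to one as $h\to0$, every block $I\subset[0,2h^{-b}]$ that consists of regular steps and has duration in $[\delta/2,\delta]$ satisfies
\begin{equation}\label{eq:occupation}
h\,\#\{k\in I:\ m_k\in E\}\ge c\,\delta\min_{k\in I}f_k^{1/K}.
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\lceil v^{-C_2-C_3-1}\rceil$. At a regular step $k$ we have $f:=f_k\ge1/M$. By Lemma~\ref{lem:slow}, $Y_j$ and $Z_j$ stay within a factor of two of $Y_k$ and $Z_k$ for $k\le j<k+2M$, whatever the leaders are. In particular $f/4\le f_j\le4f$. We claim that
\begin{equation}\label{eq:cell}
\E\big[\#\{j\in[k,k+2M):\ m_j\in E\}\,\big|\,\mathcal F_{k-1}\big]\ge cMf^{1/K}.
\end{equation}
If the lowest point of $\Pi_j$ lies in $E$, then $m_j\in E$. This proves \eqref{eq:cell} when $f\ge1/(100K)$.

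Let $f<1/(100K)$ and put $u_*=f^{1/K}/(2Z_k)$, so that $f^{1/K}/4\le Z_ju_*\le f^{1/K}$. Say that a \emph{reign starts} at $j\in[k,k+M)$ if
\begin{itemize}
\item $m_{j-1}\notin E$,
\item the lowest point of $\Pi_j$ lies in $E$ and has level at most $u_*$, and
\item the next $K-1$ points of $\Pi_j$ lie outside $E$.
\end{itemize}
On $\{m_{j-1}\notin E\}$ this has conditional probability at least $cf^{1+1/K}$, and it makes the lowest point the leader.

At a later step, this leader is replaced only if $K$ new points have level at most $u_*$, or if one of the $K$ lowest new points lies in $E$. These events have conditional probabilities at most $f$ and $4Kf$. With probability at least $1/2$, the reign therefore lasts at least $\lfloor1/(10Kf)\rfloor$ steps, a number between $c/f$ and $M$. Different reigns are disjoint. So the left side of \eqref{eq:cell} is at least
\[
cf^{1/K}\sum_{j=k}^{k+M-1}\PP(m_{j-1}\notin E\mid\mathcal F_{k-1}).
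\]
If the sum is at least $M/2$, this gives \eqref{eq:cell}. Otherwise the left side of \eqref{eq:cell} is at least $M/2-1$, which also suffices.

Now cut the steps into consecutive cells of $2M$ steps. The number of visits to $E$ in a cell, minus its conditional expectation, is a martingale difference bounded by $2M$. Consider a run of at most $1/h$ consecutive cells. By Azuma's inequality, the sum of these differences is below $-h^{-2/3}$ with probability at most $\exp(-c(v)h^{-1/3})$. There are only polynomially many runs before step $2h^{-b}$, so with probability tending to one this happens for none of them. A block as in the statement contains at least $\delta/(8Mh)$ cells. Summing \eqref{eq:cell} over them gives \eqref{eq:occupation}, since the error $h\cdot h^{-2/3}$ is negligible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
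We choose a large constant $\Gamma$, then a small $\eta>0$, then a small $v$, and finally let $h\to0$. Put $R=v^{-\eta}$ and $\delta=c_0R^{-2}/2$. We work on the event that $T\le h^{-b}$ and that the conclusion of Proposition~\ref{prop:occupation} holds. Its probability tends to one. We claim that on this event
\begin{equation}\label{eq:claim}
k\le T\ \text{ and }\ D_k\le v\quad\Longrightarrow\quad\dist(m_k,\Theta_*)<\varepsilon .
\end{equation}
Suppose that \eqref{eq:claim} fails at step $k$.

\textbf{Step 1: Choice of an earlier time.}
For $j\le k+1$ let $\tau_j=(k+1-j)h$. Since $D_k\le v$, half of the mass of $\rho_{k+1}$ lies in a ball of radius $Cv$. Lemma~\ref{lem:norm}(i) gives $Q_{k+1}\ge cv^{-\gamma}$, and the growth bound gives
\begin{equation}\label{eq:backward}
Q_j\ge cv^{-\gamma}e^{-C\tau_j}.
\end{equation}
In particular $\tau_0\to\infty$ as $v\to0$, so $Q_0\le e^{\tau_0/\Gamma}$. Let $j_*$ be the largest $j\le k+1$ with $Q_j\le e^{\tau_j/\Gamma}$, and put $q=e^{\tau_{j_*}/\Gamma}$. Then $j_*\le k$, and
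\begin{equation}\label{eq:extremal}
Q_{j_*}\le q,\qquad Q_j>e^{\tau_j/\Gamma}\quad\text{for }j_*<j\le k+1 .
\end{equation}
Combining this with \eqref{eq:backward} and Proposition~\ref{prop:apriori}(ii), we find $a=a(\Gamma)>0$ with
\begin{equation}\label{eq:poly}
v^{-a}\le q\le2v^{-C_2},\qquad v^{-a}\le Q_j\le v^{-C_2}\quad\text{for }j_*<j\le k+1 .
\end{equation}

\textbf{Step 2: The leader is far from $E$ on average.}
Let $I_*=\{j_*,\dots,k\}$, which has duration $\Gamma\log q$. Use \eqref{eq:LY} with an exponent so large that its first term is at most one. Every block $I\subset I_*$ with $|I|\le2\delta$ then satisfies
\begin{equation}\label{eq:strong}
Q_{I^+}\le1+CR^dW(I)^{-\gamma/2}.
\end{equation}
By \eqref{eq:poly}, this gives $W(I)\le C(R^dv^a)^{2/\gamma}$. Cut $I_*$ into blocks $I_1,\dots,I_\nu$ with durations in $[\delta/2,\delta]$. For small $v$ we have $\nu\le R^3$. So \eqref{eq:subdivide} yields
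\[
W(I_*)/\delta\le CR^{11+2d/\gamma}v^{2a/\gamma},
\]
which tends to zero with $v$ if $\eta$ is small. Hence all the means $\bar m_{I_i}$ are within $o(1)$ of $\bar m_{I_*}$.

Apply \eqref{eq:relax} with $x=\bar m_{I_*}$ on the last $t$ time units of $I_*$. Together with $D_k\le v$, it gives
\[
|m_k-\bar m_{I_*}|\le C\big(v+e^{-ct}+e^{Ct}W(I_*)^{1/2}\big).
\]
Take $t$ large and then $v$ small. Every $\bar m_{I_i}$ is then within $\varepsilon/4$ of $m_k$, and so at distance at least $\varepsilon/4$ from $E$. Therefore
\begin{equation}\label{eq:visits}
W(I_i)\ge(\varepsilon/4)^2\,h\,\#\{j\in I_i:\ m_j\in E\}.
\end{equation}

\textbf{Step 3: Challengers appear in $E$.}
Apply Lemma~\ref{lem:tail} at step $j_*$. Then apply Lemma~\ref{lem:hole} a bounded number of times, until the hole has $w$-measure at most $w(E)/2$. Doing this for each final step in a time unit, we obtain a block $I^\circ$ of unit duration on which
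\[
Y_j\ge y:=c\,q^{-p/\gamma}/\log q .
\]
We may arrange that $I^\circ$ starts at least two time units after $j_*$. It ends within time $C_4\log q$ after $j_*$, where $C_4$ does not depend on $\Gamma$. If $\Gamma>C_4$, then $I^\circ\subset I_*$. By \eqref{eq:poly} we have $y\ge v^{C_3}$, so all steps of $I^\circ$ are regular.

\textbf{Step 4: The swarm widens.}
Consider the blocks $I_i\subset I^\circ$. There are at least $1/\delta-3$ of them. On each we have $Z_j\le CQ_{I_i^-}$. So \eqref{eq:occupation} and \eqref{eq:visits} give $W(I_i)\ge c\delta\,(y/Q_{I_i^-})^{1/K}$. Inserting this in \eqref{eq:strong} yields
\[
Q_{I_i^+}\le CR^{d+\gamma}\big(Q_{I_i^-}/y\big)^{\gamma/(2K)}.
\]
Since $\gamma<2K$, this is a contraction for $\log Q$. The initial value is at most $C_2\log(1/v)$, and the number of iterations grows like a power of $1/v$. At the end $j$ of the last block we obtain
\[
\log Q_j\le\frac{\gamma}{2K-\gamma}\log\frac1y+C\log R+C
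\le\Big(\vartheta+\frac{C\eta}{a}+o(1)\Big)\log q,\qquad\vartheta:=\frac{p}{2K-\gamma}.
\]
Here $o(1)$ refers to $v\to0$, and $\vartheta<1$ by \eqref{eq:gap}. On the other hand, \eqref{eq:extremal} gives
\[
\log Q_j>\tau_j/\Gamma\ge(1-C_4/\Gamma)\log q .
\]
Choose $\Gamma$ with $C_4/\Gamma<(1-\vartheta)/3$, and then $\eta$ with $C\eta/a<(1-\vartheta)/3$. For small $v$ the two bounds contradict each other. This proves \eqref{eq:claim}.

\textbf{Step 5: Return to finitely many particles.}
Consider the set of sequences $(m_k,D_k)_{k\le h^{-b}}$ for which there is a step $k_0$ with $D_{k_0}<v$, such that every $k\le k_0$ satisfies $D_k>v$ or $\dist(m_k,\Theta_*)<\varepsilon$. This set is open. We have shown that the leader chain belongs to it with probability tending to one as $h\to0$, uniformly in the law of $(u_0,m_0)$. If $(m_k^N,D_k^N)$ belongs to it, the event in \eqref{eq:main} occurs. Apply Theorem~\ref{thm:limit} and the portmanteau theorem along a sequence that realizes the lower limit in $N$. This proves \eqref{eq:main}.
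\end{proof}

Corollary~\ref{cor:two} is the case $K=2$, since $\supp w=\Theta$ for nondegenerate $L$.

\section{Conclusions}\label{sec:conclusions}

Under Assumption~\ref{asm} and condition \eqref{eq:condition}, zero-temperature \CB{} finds a global minimizer of $G$ on $\supp w$ with a number of elites determined by $n$ and $\lambda/\sigma^2$ alone. The difficulty of the landscape enters only through the tolerance, the time step and the size of the swarm. Two elites can be enough because the leader stands still, which raises the influence of rare good challengers from order $f$ to order at least $f^{1/K}$.

The result is a consistency theorem and not a complexity bound. It remains open how large $N$ must be in terms of $h$, and whether the bound on $K$ in \eqref{eq:condition} is sharp. Isolated lower-level minimizers, anisotropic noise and a finite $\alpha$ that does not grow with $N$ are not covered.

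\begin{thebibliography}{99}
\bibitem{adams} D.~R. Adams. A note on Choquet integrals with respect to Hausdorff capacity. In \emph{Function Spaces and Applications}, Lecture Notes in Math. 1302. Springer, 1988.
\bibitem{borghi} G. Borghi, M. Herty, and L. Pareschi. Constrained consensus-based optimization. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{bouchaud} J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. \emph{J. Phys. I France}, 2, 1992.
\bibitem{byeon} J. Byeon, S.-Y. Ha, and J.-H. Won. Discrete consensus-based optimization. arXiv preprint, 2024.
\bibitem{carrillo} J.~A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28, 2018.
\bibitem{chao} Y. Chao, X. Sun, K. Riedl, M. Khadiv, and J. Etesami. Convergence of consensus-based particle methods for nonconvex bi-level optimization. arXiv:2605.19667, 2026.
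\bibitem{fhkm} M. Fornasier, H. Huang, J. Klemenc, and G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.
\bibitem{sphere} M. Fornasier, H. Huang, L. Pareschi, and P. S\"unnen. Consensus-based optimization on the sphere: Convergence to global minimizers and machine learning. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{fkr} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{cb2o} N. Garc\'ia Trillos, S. Li, K. Riedl, and Y. Zhu. \CB: Consensus-based bi-level optimization. arXiv:2411.13394, 2024.
\bibitem{kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.
\bibitem{kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131, 1973.
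\bibitem{ly} A. Lasota and J.~A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.}, 186, 1973.
\bibitem{pinnau} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.
\bibitem{rudolph} G. Rudolph. Convergence analysis of canonical genetic algorithms. \emph{IEEE Trans. Neural Networks}, 5, 1994.
\end{thebibliography}

\end{document}
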